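# Robust Contracting for Interruptible Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal hires an agent to search sequentially over independent projects and ranks wage schedules by their worst-case performance. She knows one costly, profitable project. She also knows that after each inspection, search can continue with probability at least $\delta<1$. For every such $\delta$, we find her optimal guarantee and all optimal schedules. The largest is convex, and the agent's marginal share is an explicit function of the prize's quantile in the known distribution. At $\delta=0$ it is the equity contract of Carroll (2015). Debt, which Durandard, Vaidya, and Xu (2025) show is optimal without interruptions, guarantees zero for every $\delta<1$ when the number of unknown projects is unrestricted. With several known projects that can be resampled, our formula is asymptotically optimal as $\delta\to1$. It is exactly optimal for $\delta$ near one if their likelihood ratios are bounded.

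## 1 Introduction

Research often ends before the researcher has run out of ideas. Funding lapses, a launch date is moved forward, or a competitor forces the firm to ship what it has. An investor who cannot watch the search must then worry about which ideas are tried first, since an idea that is postponed may never be tried. How should she pay an expert when she knows neither his alternatives nor how long he will be able to explore them?

Robust contract theory answers this question in two extreme cases. If the agent gets one attempt, Carroll (2015) shows that the best worst-case contract is equity. If he can search for as long as he likes, Durandard, Vaidya, and Xu (2025, henceforth DVX) show that it is debt-like, and that the principal extracts the whole surplus of the project she knows. These prescriptions conflict, and neither covers an agent who will probably, but not certainly, get another attempt.

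We solve a model that connects the two. As in DVX, the agent inspects Pandora's boxes (Weitzman, 1979), and the principal knows one of them, with prize distribution $F_0$, positive cost, and positive surplus. We add a random deadline, at which the agent must present one of the prizes he has found. The principal knows only that the probability of another attempt is always at least $\delta<1$.

Our main result, Theorem 1, characterizes all optimal wage schedules. They lie below one convex contract and agree with it $F_0$-almost everywhere. That contract pays nothing for a zero prize and has marginal share
$$
w'(y)=\frac{1}{1+\lambda\,(1-\delta F_0(y))},
$$
where $\lambda$ solves a one-dimensional concave program. The better a prize ranks against the known project, the more of its last dollar the agent keeps. We impose no monotonicity or continuity on contracts, and $F_0$ needs only a finite mean.

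At $\delta=0$ the formula gives Carroll's contract. As $\delta\to1$, however, it does not give debt. For every $\delta<1$, pure debt guarantees zero, and so does every contract that is optimal in DVX. The optimal guarantee stays bounded away from the full surplus (Proposition 2). The reason is that an agent who earns no rent from the known project loses nothing by postponing it. A long enough list of nearly worthless free projects keeps him occupied until the deadline. Search still calls for right-skewed pay, as DVX argue, but the agent must receive a rent, and both parties must share in every marginal dollar.

Section 4 gives two extensions. The first lets the principal know finitely many projects that can be resampled. Our formula, applied to a mixture of them, is optimal up to an error of order $1-\delta$. With bounded likelihood ratios and $\delta$ near one it is exactly optimal, and we again characterize all optimal contracts. The second replaces the deadline with discounting. If known projects can be resampled, equity then does at least as well as any other contract.

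**Related Literature.** The closest papers are Carroll (2015) and DVX. From Carroll we take the idea of tying the principal's payoff to a lower bound on the agent's, and the device of a free, diluted version of the known action. From DVX we take the search environment and the insight that the principal's main risk is having the known project crowded out. Their analysis rests on Weitzman's index rule, which does not apply when search can be interrupted. We replace it with an interchange argument, of the kind familiar from scheduling, that bounds a *concave* function of the agent's wage. This concavity is why our contract is convex.

Linearity survives many extensions of Carroll's model, including teams (Dai and Toikka, 2022), general organizations (Walton and Carroll, 2022), and sequences of agents (Liu, 2026). Debt arises when unknown technologies satisfy a productivity bound (Antic, 2021), and in the Bayesian model of Innes (1990) with monotone contracts. Our optimum is generally neither. Ball and Kattwinkel (2024) show that max-min guarantees can collapse when an ambiguity set is slightly enlarged. We find such a collapse for debt and solve the enlarged problem. Finally, Ezra, Feldman, and Schlesinger (2024) and Hoefer, Schecker, and Schewior (2024) study contracts for search when all projects are known.

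## 2 Model

A risk-neutral principal (she) hires a risk-neutral agent (he). A project $a_i=(F_i,c_i)$ consists of a distribution on $\mathbb R_+$ with finite mean and a cost $c_i\ge0$. Paying $c_i$ reveals a prize $y_i\sim F_i$. Prizes are independent. For any distribution function $F$, write $\bar F=1-F$.

The principal knows a project $a_0$ with
$$c_0>0\qquad\text{and}\qquad s_0:=\mathbb E[y_0]-c_0>0.$$
Its Weitzman index $r_0$ solves $\mathbb E[y_0-r_0]^+=c_0$. The agent's set $\mathcal A$ consists of $a_0$ and finitely many unknown projects. We also treat *resampling*, where $\mathcal A$ contains infinitely many independent copies of $a_0$.

At most $N$ inspections can be made. The deadline $N\ge1$ has finite mean and is independent of the prizes. The agent knows its distribution but learns its value only when it arrives. Let $D_t=\mathbb P(N\ge t)$. The principal knows only that
$$
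D_{t+1}\ge\delta D_t\quad\text{for all }t\ge1,\tag{1}
$$
for a given $\delta\in[0,1)$. An *environment* is a set $\mathcal A$ together with a deadline distribution satisfying (1).

A contract is a Borel function $w:\mathbb R_+\to\mathbb R_+$. We assume it grows at most linearly, so that expected wages are finite. Events unfold in this order.

1. The principal offers $w$.
2. The agent privately inspects projects until he chooses to stop or the deadline arrives. He presents one prize $y$ that he has found, or the prize $0$.
3. The principal receives $y-w(y)$. The agent receives $w(y)$ less his inspection costs.

The agent maximizes his expected payoff and resolves ties in the principal's favor. The *guarantee* $V_\delta(w)$ is the infimum of her expected payoff over environments. A contract is *optimal* if it attains $V_\delta:=\sup_wV_\delta(w)$.

When $\delta=0$, the deadline $N\equiv1$ is allowed, which is Carroll's one-shot problem. Without resampling, every environment of DVX is allowed for every $\delta$, since $N$ may exceed $|\mathcal A|$ surely. Their principal is certain that the deadline will not bind, whereas ours is not.

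## 3 Optimal Contracts

### 3.1 Agent's Response to a Deadline

We do not solve the agent's problem in general. We instead establish one inequality that all his optimal strategies satisfy, and one condition under which he neglects the known project. For later use, both lemmas allow any finite list of known projects with positive costs, with or without resampling.

Given $w$, define the *net wage* $\hat w(y)=[w(y)-w(0)]^+$. For a known project $a_i$, let $K_i$ be the distribution function of $\hat w(y_i)$, and let
$$
u_i=\mathbb E[\hat w(y_i)]-c_i,\qquad \phi_i(b)=\int_0^b\bigl(1-\delta K_i(x)\bigr)\,dx .
$$
Thus $u_i$ is the agent's rent from $a_i$, and $\phi_i$ is increasing and concave.

**Lemma 1.** *Suppose $w(0)=0$ and $a_i$ is known. In every environment and under every optimal strategy, the agent's final wage $B$ satisfies*
$$\mathbb E[\phi_i(B)]\ge\min\bigl\{u_i,\ \mathbb E[\phi_i(w(y_i))]\bigr\}.$$
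*If $a_i$ can be resampled, then $\mathbb E[\phi_i(B)]\ge u_i$.*

*Proof.* Drop the subscript $i$. Let $W=w(y_i)$ and $g(b)=\mathbb E[W-b]^+-c$, so that $g(0)=u$. Let $d_t=D_t-D_{t+1}$ and $D_\infty=0$.

Run an optimal strategy as if the deadline never arrived. Let $B_t$ be the best wage after $t$ steps, with $B_0=0$ and $B_t$ constant after the strategy stops. Then $B=B_N$. Let $\tau\le\infty$ be the step at which $a_i$ is inspected. With resampling, relabel the copies so that one is never used, and let $a_i$ be that copy, so $\tau=\infty$. All series below converge absolutely in expectation, since $\mathbb E[N]<\infty$ and both $g$ and $\mathbb E[B_t-B_{t-1}]$ are bounded.

Consider this deviation: inspect $a_i$ first, then follow the original strategy, ignoring $y_i$ until that strategy would have inspected $a_i$ and skipping that inspection. The best wage after $t$ steps becomes $\max\{W,B_{t-1}\}$ for $t<\tau$ and is unchanged for $t\ge\tau$. The probability of paying $c$ rises by $1-D_\tau=\sum_{t<\tau}d_t$. No other cost becomes more likely. The history before step $\tau$, including the decision to inspect $a_i$, is independent of $W$. Since the deviation is unprofitable,
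$$
\mathbb E\sum_{t<\tau}d_t\bigl[B_t-B_{t-1}-g(B_{t-1})\bigr]\ge0.\tag{2}
$$

By (1), $D_t(1-\delta K)\ge d_t+D_{t+1}\bar K$. Integrating over $[B_{t-1},B_t]$ and rearranging gives
$$
D_t[\phi(B_t)-\phi(B_{t-1})]\ge d_t\bigl[B_t-B_{t-1}-g(B_{t-1})\bigr]+D_tg(B_{t-1})-D_{t+1}g(B_t).
$$
Now $\mathbb E[\phi(B)]=\mathbb E\sum_tD_t[\phi(B_t)-\phi(B_{t-1})]$. By (2) and telescoping, the terms with $t<\tau$ contribute at least $u-\mathbb E[D_\tau g(B_{\tau-1})]$. The term $t=\tau$ contributes $\mathbb E[D_\tau\int_{B_{\tau-1}}^\infty\bar K(1-\delta K)]$. Later terms are nonnegative. Hence
$$
\mathbb E[\phi(B)]\ge u+\mathbb E\Bigl[D_\tau\Bigl(c-\delta\int_{B_{\tau-1}}^\infty K\bar K\Bigr)\Bigr].
$$
The last expectation is zero when $\tau\equiv\infty$. In general it is at least $\min\{0,\,c-\delta\int_0^\infty K\bar K\}$. The result follows because $\mathbb E[\phi(W)]=u+c-\delta\int_0^\infty K\bar K$. ∎

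To interpret the lemma, write $\phi(b)=(1-\delta)b+\delta\,\mathbb E[\min\{b,W\}]$. The agent has two reasons to give up the rent from the known project. Inspecting it uses up a turn, which is the first term. Its prize may be superseded later, which is the second. Only the first reason is present in Carroll's model.

For the second lemma, let $P$ be a prize distribution with finite mean, and let $H$ be the distribution function of $\hat w$ under $P$. Define
$$
I_i^P(b)=\bar K_i(b)-\bar H(b)\bigl(1-\delta K_i(b)\bigr).
$$
Call $P$ *deterring* if $\int_\theta^\infty I_i^P\le c_i$ for every $\theta\ge0$ and every known $a_i$.

**Lemma 2.** *If $P$ is deterring, then $V_\delta(w)\le\mathbb E_P[y-\hat w(y)]-w(0)$.*

*Proof.* See Appendix A.1.

The proof builds a long list of identical free projects whose best-paid prize at the deadline has distribution $P$. An agent who holds net wage $\theta$ gains $\int_\theta^\infty I_i^P-c_i$ by inspecting $a_i$ before returning to the list.

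### 3.2 Characterization of Optimal Contracts

Lemma 1 suggests making the principal's payoff proportional to $\phi_0$ of the wage. For $\lambda\ge0$, define
$$
w_\lambda(y)=\int_0^y\frac{dx}{1+\lambda(1-\delta F_0(x))},\qquad
J_\delta(\lambda)=\int_0^\infty\frac{\lambda\bar F_0(y)}{1+\lambda(1-\delta F_0(y))}\,dy-\lambda c_0 .\tag{3}
$$
Note that $J_\delta(\lambda)=\lambda(\mathbb E[w_\lambda(y_0)]-c_0)$. We also use these formulas at $\delta=1$.

**Proposition 1.** *Let $\lambda>0$. Suppose that $a_0$ can be resampled or that $J_\delta(\lambda)\le\frac{\lambda}{1+\lambda}s_0$. Then every contract $w\le w_\lambda$ with $\mathbb E[w(y_0)]=\mathbb E[w_\lambda(y_0)]$ guarantees at least $J_\delta(\lambda)$.*

*Proof.* Such a contract has $w(0)=0$ and equals $w_\lambda$ $F_0$-almost everywhere. Since $w_\lambda$ is strictly increasing, $K_0(w_\lambda(y))=F_0(y)$. Therefore
$$
\lambda\phi_0(w_\lambda(y))=\int_0^y\lambda(1-\delta F_0)\,w_\lambda'=y-w_\lambda(y).
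$$
It follows that $y-w(y)\ge\lambda\phi_0(w(y))$ for all $y$. By Lemma 1, the guarantee is at least $\lambda u_0=J_\delta(\lambda)$ with resampling, and at least $\min\{\lambda u_0,\,s_0-u_0\}$ without. In the latter case, the hypothesis says that $\lambda u_0\le s_0-u_0$. ∎

With the right $\lambda$, these contracts are optimal and no others are.

**Theorem 1.** *For every $\delta\in[0,1)$,*
$$
V_\delta=\max_{\lambda\ge0}\ \min\Bigl\{J_\delta(\lambda),\ \frac{\lambda}{1+\lambda}\,s_0\Bigr\}>0,\tag{4}
$$
*and the maximizer $\lambda^*$ is unique. A contract $w$ is optimal if and only if it satisfies both of the following.*

1. ***Convex Ceiling:*** *$w(y)\le w_{\lambda^*}(y)$ for all $y$.*
2. ***Rent Matching:*** *$\mathbb E[w(y_0)]=\mathbb E[w_{\lambda^*}(y_0)]$.*

*With resampling, the same statements hold with the second term of the minimum deleted.*

*Proof.* See Appendices A.2 and A.3.

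The parameter $\lambda$ is the profit that the principal secures per unit of the agent's rent. Raising it improves this rate but lowers the rent, and $J_\delta$ is the product of the two. The second term in (4) reflects the possibility that $a_0$ is the only project, in which case profit and rent must sum to at most $s_0$.

For the converse, we test an arbitrary contract against free projects that yield a draw from $F_0$ with some probability and zero otherwise. This bounds its guarantee by (4). Perturbing these projects then shows that a contract attaining the bound cannot exceed the ceiling at any prize.

The contract $w_{\lambda^*}$ is convex, and strictly so if $F_0$ has full support. Its slope lies between $1/(1+\lambda^*)$ and $1/(1+\lambda^*(1-\delta))$, so both parties' payoffs strictly increase in the prize. At $\delta=0$ it is equity with share $\sqrt{c_0/\mathbb E[y_0]}$, and it attains Carroll's guarantee $(\sqrt{\mathbb E[y_0]}-\sqrt{c_0})^2$.

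**Why not debt or equity?** Without a deadline, DVX show that the optimal guarantee is $s_0$, or $r_0$ with resampling, and that every optimal contract satisfies $\mathbb E[w(y_0)]=c_0$. These conclusions fail for every $\delta<1$.

**Proposition 2.** *With or without resampling:*

*(a) For every $\delta<1$ and $z\ge0$, the debt contract $[y-z]^+$ guarantees zero.*

*(b) For every $\delta<1$, a contract with $\mathbb E[w(y_0)]\le c_0$ guarantees at most zero.*

*(c) $\sup_{\delta<1}V_\delta$ is strictly below the optimal guarantee without a deadline.*

*(d) For suitable $a_0$ and $\delta$, the best equity contract guarantees an arbitrarily small fraction of $V_\delta$.*

*Proof.* See Appendix A.4.

Parts (a) and (b) have different causes. Under debt, the agent will spend all his turns on remote chances of huge prizes, in which the principal has almost no stake. Under full surplus extraction, any free chance of a wage is enough to delay the known project.

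**Example.** Let $F_0$ be exponential with mean one, and let $c_0=1/2$. Then $J_1(\lambda)=\log(1+\lambda)-\lambda/2$, and $\lambda^*\to1$ as $\delta\to1$. Without resampling, the solutions are as follows.

| Case | An optimal contract | Guarantee |
|---|---|---|
| $\delta=0$ (Carroll) | $y/\sqrt2$ | $3/2-\sqrt2\approx0.086$ |
| Limit as $\delta\to1$ | $\log\frac{1+e^y}{2}$ | $\log2-1/2\approx0.193$ |
| No deadline (DVX) | $[y-\log2]^+$ | $0.5$ |

### 3.3 Discussion of Assumptions

**The deadline.** Our upper bounds use only the geometric deadline $D_t=\delta^{t-1}$. The results are therefore unchanged if the principal knows that the deadline is geometric. That case also describes a firm that discounts at $\delta$, operates its best technology so far in every period, and shares the flow of output according to $w$.

**The number of projects.** Like DVX, we place no bound on the number of unknown projects. The discontinuity at $\delta=1$ depends on this. With at most $n$ unknown projects and no resampling, the deadline is slack with probability at least $\delta^n$. Under $r_0$-debt, an uninterrupted agent either finds a prize above $r_0$ or is willing to inspect $a_0$, so this contract guarantees at least $\delta^ns_0$. Debt thus remains a good contract when the agent is nearly certain to exhaust his ideas.

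**The contracting space.** We study deterministic schedules that depend only on the presented prize. Randomizing over contracts is known to help in the one-shot model (Kambhampati, 2023; Peng and Tang, 2024). We do not solve the randomized problem.

## 4 Extensions

### 4.1 Multiple Known Projects

Suppose the principal knows $a_0,\dots,a_{k-1}$. Each has a positive cost and can be resampled, and at least one has positive surplus. Let $r^*$ be their largest index. Without a deadline, DVX show that debt at level $r^*$ is optimal and guarantees $r^*$.

For $\lambda\in\mathbb R_+^k$, extend (3) by
$$
w_\lambda(y)=\int_0^y\frac{dx}{1+\sum_i\lambda_i(1-\delta F_i(x))},\qquad
J_\delta(\lambda)=\sum_i\lambda_i\bigl(\mathbb E[w_\lambda(y_i)]-c_i\bigr).
$$
This is (3) applied to a mixture of the known projects. Let $J_\delta^*=\max_\lambda J_\delta(\lambda)$. At $\delta=1$ the maximization is a concave program:
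$$
J_1^*=\max_{\lambda\in\mathbb R^k_+}\ \int_0^\infty\frac{\sum_i\lambda_i\bar F_i(y)}{1+\sum_i\lambda_i\bar F_i(y)}\,dy-\sum_i\lambda_ic_i .
$$

The known projects have *bounded likelihood ratios* if there is a $\kappa\ge1$ with $\mathbb P(y_j\in E)\le\kappa\,\mathbb P(y_i\in E)$ for all $i,j$ and all Borel sets $E$. This holds, for instance, if they have a common finite support.

**Theorem 2.** *Suppose the known projects can be resampled.*

*(a) For every $\delta<1$, the contract $w_\lambda$ guarantees at least $J_\delta(\lambda)$, and*
$$J_\delta^*\le V_\delta\le J_1^*<r^*.$$
*Moreover, $J_1^*-J_\delta^*=O(1-\delta)$.*

*(b) If likelihood ratios are bounded, there is a $\delta_0<1$ such that $V_\delta=J_\delta^*$ for all $\delta\in[\delta_0,1)$. For these $\delta$, a contract $w$ is optimal if and only if, for some maximizer $\lambda$ of $J_\delta$, we have $w\le w_\lambda$ with equality $F_i$-almost everywhere for all $i$.*

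*Proof.* See Appendix A.5.

Each known project gives the agent a deviation, and hence gives the principal one inequality from Lemma 1. The contract $w_\lambda$ adds these inequalities with weights $\lambda_i$. We do not have an exact solution for several known projects at intermediate $\delta$ or without resampling.

### 4.2 Discounting

Under a deadline, a prize in hand keeps its value while the agent goes on searching. Suppose instead that there is no deadline but delay is costly, as in Weitzman's original formulation. Each inspection takes one period and is paid for at its start. The prize and wage are received when search ends, and both parties discount at $\beta\in(0,1)$.

**Proposition 3.** *Under discounting, with known projects that can be resampled as in Section 4.1, every contract is weakly outperformed by an equity contract.*

*Proof.* See Appendix A.6.

With one known project that can be resampled, the form of the optimal contract therefore depends on what limits search. It is debt if nothing does, equity if delay erodes every prize, and the contract (3) if search may be cut short.

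## 5 The Optimal Contract in Practice

Because $w_\lambda$ is convex, it can be written as
$$w_\lambda(y)=w_\lambda'(0)\,y+\int_{(0,\infty)}[y-x]^+\,dw_\lambda'(x).$$
This is an equity stake together with call options whose strike prices lie in the support of $F_0$. If $F_0$ has finite support, it is a royalty whose marginal rate steps up at each possible value of the known project. Stock-and-option packages and escalating royalties have this form. Our model does not, however, produce the zero-wage region of the earnouts and advances that DVX discuss.

## Appendix A: Proofs Omitted from Main Text

Let $e_y$ denote the point mass at $y$. Since $1-\delta K_i\ge\bar K_i$, we always have
$$I_i^P\le\bar K_iH.\tag{5}$$
This has two consequences that we use repeatedly.

- The point mass $e_y$ is deterring whenever $\mathbb E[\hat w(y_i)-\hat w(y)]^+\le c_i$ for all $i$.
- Let $P^\circ$ be the law of a best-paid prize among $m$ draws from each known project. Then $\int_0^\infty\bar K_iH\le\int_0^\infty\bar K_iK_i^m<c_i$ for large $m$, by dominated convergence. So $P^\circ$ is deterring with uniform slack.

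### A.1 Proof of Lemma 2

The map $P\mapsto I_i^P$ is affine. By mixing $P$ with $P^\circ$ and taking limits, we may assume that $\int_\theta^\infty I_i^P\le c_i-\eta$ for some $\eta>0$ and all $i,\theta$.

At each atom $b$ of $H$, replace the conditional law of the prize by a point mass at a prize that has net wage $b$ and does not exceed the conditional mean. Use the prize $0$ if $b=0$. This preserves $H$ and weakly lowers $\mathbb E_P[y]$, so it suffices to treat the modified $P$. Now $w=\hat w+w(0)$ holds $P$-almost everywhere.

**Step 1: The environment.** Let $D_t=\delta^{t-1}$. Define a free project whose net wage has distribution function
$$G=\frac{H}{1-\delta+\delta H},$$
and whose prize has the same law given the net wage as under $P$. The map $h\mapsto h/(1-\delta+\delta h)$ is increasing and Lipschitz. Hence $G$ has a bounded density with respect to $H$, and the project is well defined with finite mean.

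The largest net wage among $N$ copies has distribution function $(1-\delta)G/(1-\delta G)=H$. The corresponding prize $X$ is almost surely unique and has law $P$. Give the agent $n$ copies of this project in addition to the known projects.

**Step 2: Known projects are rarely inspected.** Let $U(\theta)=\theta+\int_\theta^\infty\bar H$. This is the expected final net wage of an agent who holds $\theta$, may inspect again, and draws free copies until the deadline. Evaluate each of his options by its expected value when $U$ is the continuation value.

Stopping gives $\theta\le U(\theta)$. Inspecting a free copy gives $U(\theta)$, because the deadline is memoryless. Inspecting $a_i$ gives
$$
\theta+\int_\theta^\infty\bigl[1-K_i(1-\delta\bar H)\bigr]-c_i=U(\theta)+\int_\theta^\infty I_i^P-c_i\le U(\theta)-\eta .
$$
Iterate these inequalities. The remainder after $t$ steps is $O(t\delta^t)$. So any strategy yields a net payoff of at most $U(0)$ minus $\eta$ times its expected number of inspections of known projects.

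Using the $n$ copies alone yields $U(0)-o(1)$ as $n\to\infty$. Therefore the probability of inspecting a known project tends to zero, uniformly over optimal strategies.

**Step 3: The principal's payoff.** Number the free copies in the order of inspection. Let $E_n$ be the event that $N\le n$ and no known project is inspected, so $\mathbb P(E_n)\to1$. Almost surely, an optimal strategy does not stop while an unused free copy could raise the wage. Hence the agent presents $X$ almost surely on $E_n$.

Off $E_n$, the principal receives at most the sum of the first $N$ draws from each of the finitely many prize distributions. This sum is integrable and does not depend on $n$. Her expected payoff therefore has limit superior at most $\mathbb E[X-w(X)]=\mathbb E_P[y-\hat w(y)]-w(0)$. ∎

### A.2 An Upper Bound for Arbitrary Contracts

Fix a contract with $V_\delta(w)>0$, and let $v=V_\delta(w)+w(0)$. We allow $k\ge1$ known projects.

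Let $\mathcal P$ be the convex set of finite-mean distributions with $\int_0^\theta I_i^P\ge0$ for all $i,\theta$. It contains $e_0$. A member of $\mathcal P$ is deterring as soon as $\int_0^\infty I_i^P\le c_i$ for all $i$. For $\lambda\in\mathbb R_+^k$, define
$$
L_\lambda(P)=\mathbb E_P[y-\hat w(y)]+\sum_i\lambda_i\Bigl(\int_0^\infty I_i^P-c_i\Bigr)=\sum_i\lambda_iu_i+\mathbb E_P[\Delta(y)],
$$
where $\Delta(y)=y-\hat w(y)-\sum_i\lambda_i\phi_i(\hat w(y))$.

We next define a test distribution $P_\lambda$. Let $\ell=\sum_i\lambda_i$, and set $P_0=e_0$. For $\ell>0$, let $M\ge0$ be an integer-valued random variable with
$$\mathbb P(M\ge j)=\frac{\ell}{1+\ell}\Bigl(\frac{\delta\ell}{1+\ell}\Bigr)^{j-1},\qquad j\ge1.$$
Take $M$ independent draws from $\sum_i\lambda_iF_i/\ell$. Let $P_\lambda$ be the law of the first draw with the largest net wage, taking the prize $0$ if $M=0$.

An event that has probability $s$ in each draw occurs at least once with probability
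$$
\sum_{j\ge1}\mathbb P(M\ge j)\,s(1-s)^{j-1}=\frac{\ell s}{1+(1-\delta)\ell+\delta\ell s}.\tag{6}
$$
Put $S=\sum_i\lambda_i\bar K_i$ and $Q=1+(1-\delta)\ell+\delta S$, so that $1+S\le Q\le1+\ell$. Applying (6) to net wages gives, under $P_\lambda$,
$$
\bar H=\frac SQ,\qquad I_i^{P_\lambda}=\frac{(1+(1-\delta)\ell)\bar K_i-(1-\delta)S}{Q},\qquad\sum_i\lambda_iI_i^{P_\lambda}=\bar H.\tag{7}
$$
Applying (6) to prizes shows that the largest draw has mean $J_\delta(\lambda)+\sum_i\lambda_ic_i$. This bounds $\mathbb E_{P_\lambda}[y]$ from above. By the last identity in (7), the wage terms in $L_\lambda(P_\lambda)$ cancel, leaving
$$
L_\lambda(P_\lambda)=\mathbb E_{P_\lambda}[y]-\sum_i\lambda_ic_i\le J_\delta(\lambda).\tag{8}
$$
Call $\lambda$ *regular* if there is an $\eta>0$ with $I_i^{P_\lambda}\ge\eta\bar K_i$ for all $i$. In that case $P_\lambda\in\mathcal P$.

**Lemma 3.** *Suppose some $P\in\mathcal P$ satisfies $\int_0^\infty I_i^P<c_i$ for all $i$. Then there is a $\lambda\in\mathbb R_+^k$ with the following properties.*

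*(i) $v\le L_\lambda(P)$ for all $P\in\mathcal P$. In particular, $v\le\sum_i\lambda_iu_i$.*

*(ii) If $\lambda$ is regular, then $v\le J_\delta(\lambda)$.*

*(iii) If $\lambda$ is regular, the $F_i$ have the same null sets, and $V_\delta(w)=J_\delta(\lambda)$, then $w\le w_\lambda$, with equality $F_i$-almost everywhere for all $i$.*

*Proof.* Minimize $\mathbb E_P[y-\hat w(y)]$ over $\mathcal P$ subject to $\int_0^\infty I_i^P\le c_i$ for all $i$. By Lemma 2, the value is at least $v$. A convex program with finitely many inequality constraints, a finite value, and a strictly feasible point has nonnegative multipliers for which the infimum of the Lagrangian equals its value (Luenberger, 1969, §8.3, Theorem 1). This proves (i), with the second claim obtained by taking $P=e_0$. Taking $P=P_\lambda$ and using (8) proves (ii).

Under the hypotheses of (iii), the chain $V_\delta(w)\le v\le L_\lambda(P_\lambda)\le J_\delta(\lambda)$ consists of equalities. Hence $w(0)=0$, and $P_\lambda$ minimizes $L_\lambda$ on $\mathcal P$. By (i), $\lambda\ne0$ and some $u_i$ is positive. Since null sets are shared, $\bar K_i(0)>0$ for all $i$.

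Fix any $y$, and let $P'=(1-\varepsilon)P_\lambda+\varepsilon e_y$. Then
$$
\int_0^\theta I_i^{P'}\ge(1-\varepsilon)\eta\int_0^\theta\bar K_i-\varepsilon\min\{\theta,w(y)\}.
$$
If $b=w(y)>0$, monotonicity of $\bar K_i$ gives $\int_0^\theta\bar K_i\ge\min\{\theta,b\}\,b^{-1}\int_0^b\bar K_i$, and the last integral is positive. So $P'\in\mathcal P$ for small $\varepsilon>0$. The same is immediate if $w(y)=0$.

Minimality now gives $\Delta(y)\ge\mathbb E_{P_\lambda}[\Delta]$ for every $y$. Thus $\Delta$ equals its minimum $P_\lambda$-almost everywhere. This minimum is zero, because $P_\lambda$ has an atom at $0$ and $\Delta(0)=0$. Since $\mathbb P(M=1)>0$, we conclude that $\Delta\ge0$ everywhere and $\Delta=0$ $F_i$-almost everywhere.

The map $\Psi(b)=b+\sum_i\lambda_i\phi_i(b)$ is an increasing bi-Lipschitz bijection of $\mathbb R_+$. We have shown that $w\le\Psi^{-1}$, with equality $F_i$-almost everywhere. Therefore $K_i(\Psi^{-1}(y))=F_i(y)$, and
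$$(\Psi^{-1})'(y)=\frac1{1+\sum_i\lambda_i(1-\delta F_i(y))}$$
for Lebesgue-almost every $y$. Hence $\Psi^{-1}=w_\lambda$. ∎

### A.3 Proof of Theorem 1

Let $\Gamma(\lambda)=\lambda s_0/(1+\lambda)$. Both $J_\delta$ and $\Gamma$ are continuous and strictly concave, vanish at zero, and have right derivative $s_0>0$ there. Also $J_\delta(\lambda)/\lambda\to-c_0$ as $\lambda\to\infty$. So the program in (4) has a unique maximizer $\lambda^*>0$ and a value $V^*>0$.

**Part 1: Sufficiency.** We have $J_\delta(\lambda^*)\le\Gamma(\lambda^*)$, since otherwise a slightly larger $\lambda$ would raise the minimum. By Proposition 1, every contract satisfying the two conditions guarantees at least $J_\delta(\lambda^*)=V^*$.

**Part 2: Upper bound.** Let $V_\delta(w)>0$. With one known project, (7) reads
$$I_0^{P_\lambda}=\frac{\bar K_0}{1+\lambda(1-\delta K_0)}.$$
So every $\lambda$ is regular, and $\int_0^\infty I_0^{P_\lambda}<c_0$ for large $\lambda$. Lemma 3 yields a $\lambda$ with $v\le J_\delta(\lambda)$ and $v\le\lambda u_0$.

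When $\mathcal A=\{a_0\}$, the agent obtains at least $w(0)+u_0$ and total surplus is at most $s_0$. Hence $v\le s_0-u_0$. Together with $v\le\lambda u_0$, this gives $v\le\Gamma(\lambda)$. Therefore
$$V_\delta(w)\le\min\{J_\delta(\lambda),\Gamma(\lambda)\}\le V^*.$$

**Part 3: Necessity.** If $V_\delta(w)=V^*$, the last display forces $\lambda=\lambda^*$. Then $V_\delta(w)=J_\delta(\lambda)$, and Lemma 3(iii) gives the two conditions.

With resampling, the same proof applies with $\Gamma$ and the argument about $\mathcal A=\{a_0\}$ omitted. ∎

### A.4 Proof of Proposition 2

**(a)** Fix $q\in(0,1)$, and let $P=(1-q)e_0+qe_{z+b}$. Choose $\theta_0\ge0$ with $\int_{\theta_0}^\infty\bar K_0\le c_0$. The deterrence inequality holds for $\theta\ge\theta_0$ by (5). For $\theta<\theta_0<b$,
$$\int_\theta^\infty I_0^P\le\mathbb E[w(y_0)]-q(1-\delta)(b-\theta_0),$$
which is below $c_0$ for large $b$. Lemma 2 gives $V_\delta(w)\le qz$. Let $q\to0$, and note that the principal's payoff under debt is never negative.

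**(b)** The point mass $e_0$ is deterring.

**(c)** We have $J_\delta\le J_1$, and $J_1(\lambda)<0$ for all $\lambda$ above some finite $\bar\lambda$. Without resampling, $V_\delta\le\Gamma(\bar\lambda)<s_0$. With resampling, $V_\delta\le\max J_1$. Because $r_0>0$, every $\lambda$ satisfies
$$J_1(\lambda)<r_0+\lambda\int_{r_0}^\infty\bar F_0-\lambda c_0=r_0 .$$

**(d)** Let $y_0$ equal $1$ with probability $1-\varepsilon$ and $1+c_0/\varepsilon$ with probability $\varepsilon$. Then $s_0=1$. Consider equity with share $\alpha\in[0,1]$. If $\alpha\le c_0/(1+c_0)$, part (b) applies. Otherwise $e_1$ is deterring, since $\mathbb E[\alpha y_0-\alpha]^+=\alpha c_0\le c_0$. The guarantee is then at most $1-\alpha\le1/(1+c_0)$.

For fixed $c_0$ and $\lambda$, we have $J_\delta(\lambda)\to\lambda/(1+\lambda)$ as $\varepsilon\to0$ and $\delta\to1$. So $V_\delta$ can be made at least $1/2$, however large $c_0$ is. ∎

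### A.5 Proof of Theorem 2

The maximum $J_\delta^*$ exists because $J_\delta$ is continuous and
$$J_\delta(\lambda)\le\sum_i\lambda_i\Bigl(\int_0^\infty\frac{\bar F_i}{1+\lambda_i\bar F_i}-c_i\Bigr),$$
which tends to $-\infty$ as $\ell\to\infty$. It is positive because some known project has positive surplus.

**Proof of (a).** Suppose $w\le w_\lambda$, with equality $F_i$-almost everywhere for all $i$. The calculation in Proposition 1 gives $y-w(y)\ge\sum_i\lambda_i\phi_i(w(y))$. Applying Lemma 1 to each known project,
$$V_\delta(w)\ge\sum_i\lambda_iu_i=J_\delta(\lambda).\tag{9}$$

For the upper bound, take any $w$ with $V_\delta(w)>0$. Repeat Appendix A.2 with $1$ in place of $\delta$ in the definitions of $I_i^P$, $\phi_i$ and $P_\lambda$. The integrands become $\bar K_iH\ge0$, so $\mathcal P$ contains every finite-mean distribution. By (5), any distribution with $\int_0^\infty\bar K_iH\le c_i$ for all $i$ is deterring at the true $\delta$, and $P^\circ$ is strictly feasible. The proof of Lemma 3(i) and inequality (8) therefore give $v\le J_1(\lambda)\le J_1^*$ for some $\lambda$.

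Splitting the integral in $J_1$ at $r^*>0$, as in Proposition 2(c), gives $J_1^*<r^*$. Finally, let $\lambda$ maximize $J_1$. For $s\ge0$, we have $1+(1-\delta)\ell+\delta s\le(1+(1-\delta)\ell)(1+s)$. Hence
$$J_1^*-J_\delta(\lambda)\le(1-\delta)\,\ell\,\Bigl(J_1^*+\sum_i\lambda_ic_i\Bigr).$$

**Proof of (b).** Let $V_\delta(w)>0$. We bound the multiplier in Lemma 3 independently of $w$ and $\delta$, and deduce that it is regular.

*Step 1: Wages are bounded.* Let $\theta^*$ be the least $\theta\ge0$ with $\int_\theta^\infty\bar K_i\le c_i$ for all $i$. If $\hat w(y)\ge\theta^*$, then $e_y$ is deterring, so $\hat w(y)<y$ by Lemma 2. Taking $y=0$ shows that $\theta^*>0$. For some $i$, therefore,
$$c_i=\mathbb E[\hat w(y_i)-\theta^*]^+\le\mathbb E[y_i-\theta^*]^+,$$
which implies $\theta^*\le r^*$. Thus $\hat w(y)\le\max\{y,r^*\}$, and $\bar K_i\le\bar F_i$ on $[r^*,\infty)$ for all $i$.

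*Step 2: Small multipliers are regular.* Bounded likelihood ratios give $S\le\kappa\ell\bar K_i$. If $(1-\delta)\kappa\ell\le1/2$, then (7) implies
$$
\frac{\bar K_i}{2(1+\ell)}\le I_i^{P_\lambda}\le\frac{2\bar K_i}{1+\lambda_i\bar K_i}.\tag{10}
$$

*Step 3: The multiplier is small.* Choose $m>0$ such that
$$\frac{2r^*}{m}+2\int_0^\infty\frac{\bar F_i}{1+m\bar F_i}\le\frac{c_i}2\quad\text{for all }i.$$
Let $\bar\ell=2m\sum_i\mathbb E[y_i]/\min_ic_i$. Choose $\delta_0<1$ with $(1-\delta_0)\kappa\max\{km,\bar\ell\}\le1/2$. These constants depend only on the known projects.

Let $\delta\ge\delta_0$ and $P=P_{(m,\dots,m)}$. By (10) and Step 1, $P\in\mathcal P$ and $\int_0^\infty I_i^P\le c_i/2$. By (6), $\mathbb E_P[y]\le m\sum_i\mathbb E[y_i]$. So Lemma 3 applies, and its multiplier satisfies
$$0<v\le L_\lambda(P)\le m\sum_i\mathbb E[y_i]-\frac\ell2\min_ic_i .$$
Hence $\ell\le\bar\ell$, and $\lambda$ is regular by (10).

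Lemma 3(ii) now gives $V_\delta(w)\le J_\delta(\lambda)\le J_\delta^*$, so $V_\delta=J_\delta^*$. If $w$ is optimal, then $\lambda$ maximizes $J_\delta$, and Lemma 3(iii) gives the stated form. The converse is (9). ∎

### A.6 Proof of Proposition 3

We use Weitzman's (1979) rule. The reservation wage $z$ of a project $(F,c)$ solves
$$c+(1-\beta)z=\beta\,\mathbb E_F[w(y)-z]^+.$$
Up to ties, the agent inspects projects in decreasing order of reservation wage and stops when his best wage exceeds all the remaining ones.

Let $(F,c)$ be the known project with the largest reservation wage $z$. If $z<w(0)$, the agent does not search when he has only known projects. The guarantee is then at most zero, which any equity contract matches. So assume $z\ge w(0)$. The set $T=\{y:w(y)>z\}$ has positive $F$-probability and excludes $0$. Define
$$
\alpha=\frac{\mathbb E_F[w(y)\mathbf 1_T]}{\mathbb E_F[y\,\mathbf 1_T]},\qquad p_0=\frac{(1-\beta)z}{c+(1-\beta)z}<1 .
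$$

For $p\in(p_0,1)$, consider a free project that yields a draw from $F$ with probability $p$ and zero otherwise. Its reservation wage $z_p$ decreases continuously and strictly to $z$ as $p\downarrow p_0$. Take $p$ such that $z_p$ is not an atom of the wage distribution, and let $T_p=\{y:w(y)>z_p\}$.

Given $n$ copies, the agent inspects them first and stops at the first prize in $T_p$. As $n\to\infty$, the principal's payoff tends to
$$
\frac{\beta p\,\mathbb E_F[(y-w(y))\mathbf 1_{T_p}]}{1-\beta+\beta p\,\mathbb P_F(T_p)}.
$$
As $p\downarrow p_0$, this tends to $z(1-\alpha)/\alpha$, which therefore bounds the guarantee of $w$. If $\alpha\ge1$, the bound is nonpositive and we are done.

Otherwise, offer the share $\alpha$. By resampling $(F,c)$ until the prize lies in $T$, the agent can earn
$$
\frac{\beta\alpha\,\mathbb E_F[y\,\mathbf 1_T]-c}{1-\beta+\beta\,\mathbb P_F(T)}=z .
$$
His expected discounted wage is thus at least $z$ in every environment, and the principal receives at least $z(1-\alpha)/\alpha$. This last step is Carroll's (2015) argument for linear contracts. ∎

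## References

Antic, N. (2021). Contracting with unknown technologies. Working paper.

Ball, I., & Kattwinkel, D. (2024). Robust robustness. Working paper.

Carroll, G. (2015). Robustness and linear contracts. *American Economic Review*, 105(2), 536–563.

Dai, T., & Toikka, J. (2022). Robust incentives for teams. *Econometrica*, 90(4), 1583–1613.

Durandard, T., Vaidya, U., & Xu, B. (2025). Robust contracting for sequential search. arXiv:2504.17948.

Ezra, T., Feldman, M., & Schlesinger, M. (2024). Contract design for sequential actions. Working paper.

Hoefer, M., Schecker, C., & Schewior, K. (2024). Designing exploration contracts. arXiv:2403.02317.

Innes, R. D. (1990). Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory*, 52(1), 45–67.

Kambhampati, A. (2023). Randomization is optimal in the robust principal-agent problem. *Journal of Economic Theory*, 207, 105585.

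Liu, C. (2026). Robust contracts with exploration. arXiv:2212.00157.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.

Peng, B., & Tang, Z. G. (2024). Optimal robust contract design. arXiv:2406.11528.

Walton, D., & Carroll, G. (2022). A general framework for robust contracting models. *Econometrica*, 90(5), 2129–2159.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica*, 47(3), 641–654.
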